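# Which fairness constraints can undo subpopulation shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing risk parity on biased training data is known to recover the Bayes model of an unknown target domain, provided that model is fair. We ask which other notions of fairness have this power, and in particular whether calibration within groups has it. On one hand, we prove a converse: a parity constraint supports recovery at the usual statistical rate if and only if it implies risk parity for a strongly proper loss. On the other hand, calibration determines the target Bayes score after a shift of any size, as long as that score takes finitely many values. Standard losses can fail to find it, and we construct a loss that succeeds. The cost is exponential for every method: with $m+1$ score levels, $n$ samples and shifts of size $\Gamma$, the minimax excess risk scales as $\min\{1,\Gamma^{m/2}/\sqrt n\}$. With countably many levels, recovery can be impossible.

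## 1 Introduction

Predictive models are often fit on one population and used on another. Face analysis benchmarks, for example, have contained few dark-skinned subjects [5]. A practitioner who responds by enforcing fairness must choose a definition. In recidivism prediction, the leading candidates are parity of error rates and calibration within groups, and the two are generally incompatible [6, 11].

Maity, Mukherjee, Yurochkin and Sun [12] proposed making this choice on statistical grounds, by asking whether a constraint improves accuracy in the target domain. They showed that if the target Bayes model satisfies risk parity, then enforcing risk parity recovers it after any change in group proportions. Their analysis is at the population level and explicitly excludes calibration. It leaves open whether risk parity is special, or merely the easiest notion to analyze.

In this paper, we carry out the comparison for probability scores. Our contributions are:

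1. We prove that a parity constraint, with finitely or infinitely many statistics, supports recovery at a uniform $n^{-1/2}$ rate exactly when it implies risk parity for a strongly proper loss. For finitely many statistics, we also characterize recovery from unlimited data (Theorem 3.3).
2. We show that calibration identifies a finite-valued target Bayes score after a shift of any size. For countably-valued scores, it can fail after an arbitrarily small shift (Theorem 4.2).
3. We show that enforcing calibration with any fixed smooth loss can miss the Bayes score. We compute the threshold shift for each loss and construct a loss that tolerates any prescribed shift (Proposition 4.3 and Theorem 4.4).
4. Our main result is the minimax rate of recovery under calibration. It is exponential in the number of score levels, and penalized risk minimization with the new loss attains it (Theorem 4.5).

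The takeaway is that sample size separates the two notions. The data needed under risk parity do not depend on the resolution of the score. Under calibration, each additional level multiplies the worst-case requirement by the size of the shift.

## 2 Problem setup

An example is a triple $(X,A,Y)$ with features $X$, a group $A$ taking $k$ values, and a label $Y\in\{0,1\}$. The training distribution is $\widetilde P$. A **subpopulation shift** is a positive function $w$ of the group with $\widetilde{\mathbb E}\,w(A)=1$. Its **size** is $\max w/\min w$. It defines a distribution and a Bayes score
$$dP^w=w(A)\,d\widetilde P,\qquad \eta_w(x)=\mathbb E^w[Y\mid X=x].$$
Because $X$ need not determine $A$, a shift can change both the law of $X$ and the law of $Y$ given $X$.

The target is $P^*=P^w$ for an unknown shift of size at most $\Gamma$, where $\Gamma>1$. We write $\eta^*$ for its Bayes score. Scores, including Bayes scores, take values in $I=[\tau,1-\tau]$ for a fixed $\tau\in(0,1/2)$. We evaluate a score $f$ by its excess Brier risk in the target domain:
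$$\mathcal E(f)=\mathbb E^*\big(f(X)-\eta^*(X)\big)^2 .$$

As in [12], we assume that $\eta^*$ is fair. A notion of fairness **identifies the target** if, for every $\widetilde P$, any two shifts of size at most $\Gamma$ with fair Bayes scores have the same Bayes score almost surely. Without this property, no method can guarantee recovery, even from unlimited training data.

For a notion of fairness and a finite class $\mathcal H$ of scores, let
$$\mathfrak M_n(\mathcal H,k)=\inf_{\hat f}\ \sup\ \mathbb E\,\mathcal E(\hat f).$$
The supremum is over training distributions with at most $k$ groups and shifts of size at most $\Gamma$ such that $\eta^*$ is fair and belongs to $\mathcal H$. The learner sees $n$ independent draws from $\widetilde P$ and may output any function. Suprema over $\mathcal H$ also range over feature spaces. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\Gamma$ and $\tau$.

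## 3 Benefits and limits of enforcing parity

We start with notions that equalize averages across groups. A **statistic** is a bounded Borel function $g(t,y)$ of a score value and a label.

**Definition 3.1 (parity).** A *parity notion* is a linear space $\mathcal G$ of statistics that contains the constants and is closed in the following sense: a statistic that agrees on each finite set with some member of $\mathcal G$ belongs to $\mathcal G$. A score $f$ is *$\mathcal G$-fair* if $\widetilde{\mathbb E}[g(f(X),Y)\mid A=a]$ does not depend on $a$, for every $g\in\mathcal G$.

Every finite-dimensional space is closed in this sense. Risk parity for a loss $\ell$ is the span of $1$ and $\ell$. Demographic parity is the space of all statistics that ignore $y$. For Bayes scores, calibration within groups is the space of all statistics $b+\psi(t)(y-t)$.

The **regret** of reporting $t$ when the true probability is $s$ is
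$$\rho_g(s,t)=\mathbb E_{Y\sim\mathrm{Ber}(s)}\big[g(t,Y)-g(s,Y)\big].$$

**Definition 3.2 (proper losses).** A statistic $g$ is a *strictly proper loss* if $\rho_g(s,t)>0$ whenever $s\ne t$. It is *strongly proper* if $\inf_{s\neq t}\rho_g(s,t)/(s-t)^2>0$. A sequence $g_1,\dots,g_p$ is *separating* if, for all $s\ne t$, the pairs $(\rho_{g_j}(s,t),\rho_{g_j}(t,s))$ are not all zero and the first nonzero pair has nonnegative entries.

The Brier and logarithmic losses are strongly proper. A separating sequence is a proper loss followed by tie-breakers.

**Theorem 3.3.** Let $\mathcal G$ be a parity notion and let $\Gamma>1$.

1. If $\mathcal G$ contains a strongly proper loss, then for all $\mathcal H$ and $k$,
$$\mathfrak M_n(\mathcal H,k)\le C_{\mathcal G}\,\Gamma\sqrt{(k+\log|\mathcal H|)/n}.$$
Otherwise, $\sqrt n\,\sup_{|\mathcal H|=2}\mathfrak M_n(\mathcal H,2)\to\infty$.
2. If $\mathcal G$ is finite-dimensional, it identifies the target if and only if it contains a separating sequence. If its statistics are also real-analytic in $t$, it identifies the target if and only if it contains a strictly proper loss.

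Sufficiency rests on the mechanism found in [12]. The new content is necessity, which applies to every learning method. Neither condition involves $\Gamma$. Thus a parity notion that undoes all shifts of size $1.01$ undoes shifts of every size.

## 4 Benefits and costs of enforcing calibration

### 4.1 Calibration identifies finite-valued scores

**Definition 4.1.** A score $f$ is *calibrated within groups* if $\widetilde{\mathbb E}[Y\mid f(X),A]=f(X)$ almost surely.

This property is unaffected by subpopulation shift. Invariance alone does not give identification. If $X$ is constant and the groups have different base rates, every score satisfies demographic parity and equalized odds, yet $\eta_w$ depends on $w$. Calibration does better, but only for scores with limited resolution.

**Theorem 4.2.**

1. Let $w,w'$ be shifts of any size whose Bayes scores are calibrated within groups. If $\eta_w$ takes finitely many values, then $\eta_w=\eta_{w'}$ almost surely.
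2. For every $\Gamma>1$, there are a training distribution with two groups and two shifts of size $\Gamma$ whose Bayes scores are calibrated within groups, take countably many values, and differ everywhere.

Part 1 needs neither a structural model for the data nor knowledge of the score levels. Many deployed scores are reported on a finite scale, so we now ask how to turn identification into recovery.

### 4.2 Calibrated risk minimization may not recover the Bayes score

Consider a loss in Savage's form [15],
$$\ell(t,y)=-\varphi(t)-\lambda(t)(y-t),\tag{4.1}$$
where $\varphi$ is strictly convex on the allowed score values and $\lambda$ is a subgradient. Enforcing calibration means solving
$$\min_f\ \widetilde{\mathbb E}\,\ell(f(X),Y)\quad\text{subject to $f$ being calibrated within groups.}\tag{4.2}$$
On the feasible set, the objective equals $-\widetilde{\mathbb E}\,\varphi(f(X))$.

**Proposition 4.3.** For every differentiable, strictly convex $\varphi$ on $I$ and every $\Gamma>1$, there is a problem with two groups and six feature values in which $\eta^*$ is feasible for (4.2) but is not a minimizer.

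By Theorem 4.2, the training distribution determines $\eta^*$ in this example. The failure is therefore due to the loss.

### 4.3 When does calibrated risk minimization recover the Bayes score

Fix a grid $\mathcal T=\{t_0<\dots<t_m\}\subset I$ with $m\ge1$, and restrict (4.2) to $\mathcal T$-valued scores. Write
$$\Delta_i=t_i-t_{i-1},\qquad \sigma_i=\frac{\varphi(t_i)-\varphi(t_{i-1})}{\Delta_i}.$$
The **tolerance** of the loss is
$$\Gamma_\ell=\min\left\{\frac{\sigma_{i+1}-\sigma_j}{\sigma_i-\sigma_{j+1}}:\ j\ge1,\ j+1<i\le m-1\right\},\qquad \min\emptyset=\infty .$$

**Theorem 4.4.** Allow bounded real-valued labels, and consider problems in which $\eta^*$ is $\mathcal T$-valued and calibrated within groups.

1. If $\Gamma<\Gamma_\ell$, then in every such problem $\eta^*$ is the almost surely unique solution of (4.2).
2. If $\Gamma>\Gamma_\ell$, then in some such problem with two groups and six feature values, $\eta^*$ is not a solution.

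With at most four levels, every loss (4.1) undoes every shift. With $m+1\ge5$ equally spaced levels, the Brier loss has tolerance only $(m-1)/(m-3)$.

To tolerate a given $\Gamma$, we let the slopes grow geometrically away from the middle of the grid. Put $i_0=\lfloor m/2\rfloor$ and $\lambda_{i_0}=\varphi(t_{i_0})=0$, and define
$$\begin{aligned}
\sigma_i&=\lambda_{i-1}+\Delta_i, &\lambda_i&=\Gamma\sigma_i+\Delta_i &&(i>i_0),\\
\sigma_i&=\lambda_i-\Delta_i, &\lambda_{i-1}&=\Gamma\sigma_i-\Delta_i &&(i\le i_0).
\end{aligned}\tag{4.3}$$
The slopes $\sigma_i$ determine $\varphi$, and we set $\lambda(t_i)=\lambda_i$. We call the resulting loss the **geometric loss** $\ell_\Gamma$. Its tolerance exceeds $\Gamma$. At $\Gamma=1$, it is the Brier loss up to a function of the label.

### 4.4 How much data does recovery take

Given a sample with empirical mean $\widehat{\mathbb E}$, let $\hat f$ minimize over $\mathcal H$ the penalized risk
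$$\widehat J(f)=\widehat{\mathbb E}\,\ell_\Gamma(f,Y)+2\sum_a\Big|\widehat{\mathbb E}\big[\lambda(f)(Y-f)\mathbf 1\{A=a\}\big]\Big|.\tag{4.4}$$
The penalty consists of one calibration test per group. Define
$$h_i=\min\{i-1,m-i\},\qquad \kappa=\sum_{i=1}^m\Gamma^{h_i}\Delta_i,\qquad \kappa'=\sum_{i=1}^m\frac{\Gamma^{h_i}}{\Delta_i}.$$
For an integer $d\ge1$, let $\mathfrak C_n(\mathcal T,d)$ be the supremum of $\mathfrak M_n(\mathcal H,2d)$ over classes of at most $2^d$ scores with values in $\mathcal T$, where fairness means calibration within groups.

**Theorem 4.5.**

1. If $\mathcal H$ is $\mathcal T$-valued and $\eta^*\in\mathcal H$ is calibrated within groups, the minimizer of (4.4) satisfies
$$\mathbb E\,\mathcal E(\hat f)\le 8\Gamma(\Gamma+1)\,\kappa\sqrt{\frac{2\log(2^{k+1}|\mathcal H|)}{n}} .$$
2. For every grid with $\max_i\Delta_i\le\tau\log\Gamma$,
$$\mathfrak C_n(\mathcal T,d)\ge c\,\kappa\min\Big\{\frac1{\kappa'},\sqrt{\frac dn}\Big\}.$$
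Hence $\mathfrak C_n(\mathcal T,d)\asymp\kappa\sqrt{d/n}$ whenever $n\ge d\kappa'^2$.
3. For all $m,d,n\ge1$,
$$\sup_{|\mathcal T|=m+1}\mathfrak C_n(\mathcal T,d)\ \asymp\ \min\Big\{1,\ \Gamma^{m/2}\sqrt{\frac dn}\Big\}.$$

Thus uniform recovery is possible exactly when $\log_\Gamma(n/d)-m\to\infty$. The exponential cost also holds for the equally spaced grid on $I$, where $\kappa\asymp\Gamma^{m/2}/m$.

The reason is visible in the proof of Theorem 4.2. Calibration first pins down an extreme level set of the score and then works inward. Each step can amplify an error by $\Gamma$, and the middle of the grid is $m/2$ steps from either end.

If the candidate scores do not share a grid, the exponent doubles.

**Corollary 4.6.** Let $L\ge3$. The supremum of $\mathfrak M_n(\mathcal H,2d)$ under calibration, over classes of at most $2^d$ scores that each take at most $L$ values, lies between $c\min\{1,\Gamma^L/\sqrt n\}$ and $C\,\Gamma^L\sqrt{d/n}$.

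**Remark 4.7.** Unlabeled target features remove the exponential cost and the restriction to finite-valued scores (Appendix B).

### 4.5 Related work

The closest work is Maity et al. [12], from which we take the question and the assumption that the target Bayes model is fair. Their conditional risk parity results also exploit restrictions on the shift, such as an unchanged label marginal. We allow every shift in group proportions up to a given size. Blum and Stangl [4] and Sharma and Deshpande [16] show that equal opportunity can undo under-representation and label bias. Asiaee and Aryan [2] study which criteria remain satisfied under group-conditional prior shift.

Wald et al. [18] connect calibration across domains to invariance, so (4.2) is a form of invariant risk minimization [1]. Rosenfeld et al. [14] analyze that method in structural models. Kamath et al. [9] show that it can select a suboptimal invariant predictor because risks vary across environments. Proposition 4.3 is an instance of their phenomenon, and Theorem 4.4 determines when the loss prevents it. Kim et al. [10] and Wu et al. [19] transfer calibration across domains. The latter obtain Bayes optimality under covariate shift, and optimality among post-processings under more general shifts. To our knowledge, the converse in Theorem 3.3, the identification dichotomy and the minimax rates above are new.

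Several proof ideas are classical. Theorem 4.2(1) is an agreement argument in the spirit of Aumann [3], here with different priors, and the example in part 2 resembles the two-envelope paradox [13]. Lemma A.2 is a local form of Savage's representation [15]. We also use lexicographic separation [8] and Assouad's method [17]. Appendix B applies the principle of maximizing sharpness subject to calibration [7].

## 5 Computational results

The numbers below are calculated from the formulas, without simulation.

**A six-point problem.** In the construction of Appendix A.4, take $u=z=1/2$, $s=0.3$, $t=0.7$, gaps $0.1$ and $\Gamma=3$. Let $\mathcal H$ contain $\eta^*$, the competing calibrated score $f$, and the training Bayes score, which is not calibrated within groups.

| Method | Selected score | Excess target risk |
|---|---|---|
| Brier loss, no constraint | training Bayes score | $1/96\approx0.0104$ |
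| Brier loss with calibration | $f$ | $0.015$ |
| Geometric loss with calibration | $\eta^*$ | $0$ |

On the training distribution, $f$ beats $\eta^*$ by $0.004$ in Brier loss. It loses by $0.025$ in the geometric loss for the grid $\{0.2,0.3,\dots,0.8\}$. The same constraint therefore harms or helps depending on the loss.

**The effect of resolution.** For equally spaced levels on $[0.05,0.95]$ and $\Gamma=2$:

| Levels | Tolerance of the Brier loss | $\kappa$ |
|---|---|---|
| 10 | 1.33 | 4.6 |
| 19 | 1.13 | 51.1 |
| 91 | 1.02 | $7.0\times10^{11}$ |

With $\tau=0.05$, the last grid also satisfies the hypothesis of the lower bound in Theorem 4.5.

## 6 Summary and discussion

We compared notions of fairness by how well they undo subpopulation shift. Among parity notions, only those that imply risk parity give recovery at a uniform $n^{-1/2}$ rate. Calibration undoes every shift for finite-valued scores, but it needs a suitable loss and, in the worst case, exponentially many samples.

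Our lower bounds are worst-case statements, and particular problems can be much easier. The dependence on $d$ in Theorem 4.5 is matched with the number of groups growing in proportion to $d$. The necessity of the exact threshold in Theorem 4.4 uses real-valued labels, while all other results hold for binary labels. Finally, the guarantees assume that the target Bayes score is fair, which must be justified in each application.

## A Supplementary proofs

We repeatedly use the following consequence of Hoeffding's lemma. For $N$ functions bounded in absolute value by $B$,
$$\mathbb E\max_{g}\big|\widehat{\mathbb E}g-\widetilde{\mathbb E}g\big|\le B\sqrt{2\log(2N)/n}.\tag{A.1}$$

### A.1 Two targets with one training distribution

A **$\Gamma$-pair** consists of finite measures $Q,Q'$ on features and labels with $Q/\Gamma\le Q'\le\Gamma Q$. We denote their Bayes scores by $S,T$ and their total masses by $|Q|,|Q'|$. We write $Qg(f)=\int g(f(x),y)\,dQ$.

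Suppose $Q$ and $Q'$ are not proportional. With a common normalizing constant, define
$$\widetilde P(\,\cdot\,,A=0)\propto\Gamma Q-Q',\qquad \widetilde P(\,\cdot\,,A=1)\propto\Gamma Q'-Q.\tag{A.2}$$
Weighting the groups by $(\Gamma,1)$ gives a multiple of $Q$, and weighting them by $(1,\Gamma)$ gives a multiple of $Q'$. So both measures, once normalized, are targets reached by shifts of size $\Gamma$.

The group distributions are linear combinations of $Q$ and $Q'$. Hence $f$ is $\mathcal G$-fair if $Qg(f)=Q'g(f)$ for all $g\in\mathcal G$, recalling that $1\in\mathcal G$. Likewise, $f$ is calibrated within groups if it is calibrated under both $Q$ and $Q'$.

The next lemma converts a pair whose Bayes scores are nearly fair into a lower bound for exactly fair problems.

**Lemma A.1.** Let $\mathcal G$ be either a parity notion or the space of statistics $\psi(t)(y-t)$. In the second case, fairness means calibration within groups. Let $(Q,Q')$ be a $\Gamma$-pair on a finite feature space with
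$$W=\sum_x\min\{Q(x),Q'(x)\}\,(S(x)-T(x))^2>0.$$
Let $\nu,\nu'$ be finitely supported signed measures on $I\times\{0,1\}$, each with total mass zero and $\ell_1$ norm at most $B>0$, such that
$$Qg(S)=Q'g(S)+\nu g,\qquad Q'g(T)=Qg(T)+\nu'g\qquad(g\in\mathcal G).$$
Let $M\ge\max\{B,|Q|+|Q'|\}$. Then there is a class $\mathcal H$ of $2^d$ scores such that, for all $n$,
$$\mathfrak M_n(\mathcal H,2d)\ge cW\min\Big\{\frac1M,\frac1B\sqrt{\frac dn}\Big\}.$$
Here $d=1$ for a parity notion, and $d$ is arbitrary for calibration.

*Proof.* For each level $u$ charged by $\nu$ or $\nu'$, add a feature value $x_u$ and set $S(x_u)=T(x_u)=u$. If there is no such level, use any one value of $S$. Regard $\nu,\nu'$ as measures on these new points.

Choose a probability vector $\pi$ with $\pi_u\ge(|\nu|+|\nu'|)(\{u\}\times\{0,1\})/(2B)$. Let $K$ give $x_u$ mass $\pi_u$ and label distribution $\mathrm{Ber}(u)$. Then $|\nu|,|\nu'|\le(2B/\tau)K$ pointwise.

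Put $\epsilon=c_0\min\{1/M,\sqrt{d/n}/B\}$, so that $\epsilon B\le c_0$. Consider two problems:

- Problem $\mathsf S$ uses the pair $(K+\epsilon Q,\ K+\epsilon Q'+\epsilon\nu)$, with the first measure as target.
- Problem $\mathsf T$ uses the pair $(K+\epsilon Q+\epsilon\nu',\ K+\epsilon Q')$, with the second measure as target.

For small $c_0$, both are $\Gamma$-pairs. Their target Bayes scores are $S$ and $T$, respectively, and each is exactly fair in its own problem by the hypothesis on $\nu,\nu'$.

The unnormalized training measures (A.2) of the two problems have equal total mass and agree on the original points. On the new points, each group has measure $(\Gamma-1)K$ up to a factor $1+O(\epsilon B)$. So the likelihood ratio between the two training distributions is $1+O(\epsilon B)$ everywhere.

Take $d$ copies on disjoint feature spaces, each with its own two groups, and choose $\mathsf S$ or $\mathsf T$ separately in each. The combined shift has size $\Gamma$, and the combined Bayes score is fair. Let $\mathcal H$ consist of these $2^d$ scores.

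Changing one choice changes the training distribution by at most $C\epsilon^2B^2/d\le1/(4n)$ in squared Hellinger distance, for small $c_0$. The corresponding sample distributions are then within total variation $1/2$.

For any output score, the two possible unnormalized target errors on one copy sum to at least $\epsilon W/2$. The unnormalized target mass of all copies is at most $2d$. Averaging over the choices, copy by copy, bounds the expected excess risk below by
$$\frac1{2d}\cdot d\cdot\frac12\Big(1-\frac12\Big)\frac{\epsilon W}{2}=\frac{\epsilon W}{16}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.3

Let $\gamma=\sqrt\Gamma$. A **cell** is a triple $e=(s,t,r)$ with $s,t\in I$, $0<|s-t|\le\tau\log\gamma$ and $r\in[1/\gamma,\gamma]$. It defines a linear functional
$$D_e(g)=\rho_g(s,t)+r\rho_g(t,s).$$

Given positive weights $\mu_e$ on finitely many cells, create two feature values per cell, with these masses and label distributions:

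| | under $Q$ | under $Q'$ |
|---|---|---|
| $(e,+)$ | $\mu_e$, $\mathrm{Ber}(s)$ | $r\mu_e$, $\mathrm{Ber}(t)$ |
| $(e,-)$ | $r\mu_e$, $\mathrm{Ber}(t)$ | $\mu_e$, $\mathrm{Ber}(s)$ |

The label probabilities differ by a factor of at most $\exp(|s-t|/\tau)\le\gamma$, so this is a $\Gamma$-pair. Its Bayes scores differ everywhere, and direct substitution gives
$$Q'g(S)-Qg(S)=Qg(T)-Q'g(T)=\sum_e\mu_eD_e(g).\tag{A.3}$$

**Lemma A.2.** Let $g$ be any real function on $I\times\{0,1\}$, and put $\beta(t)=g(t,0)-g(t,1)$. Suppose $D_e(g)\ge0$ for all cells with $s,t$ in an interval $I'$. Then, on $I'$, the function $g$ is Borel, $\beta$ is nondecreasing, and
$$\rho_g(s,t)=\int_s^t\big(\beta(t)-\beta(u)\big)\,du\ge0.$$

*Proof.* With $\alpha(t)=g(t,0)-t\beta(t)$, we have
$$\rho_g(s,t)=\alpha(t)-\alpha(s)+\beta(t)(t-s).$$
For nearby $s,t$, the cell with $r=1$ gives
$$b:=\rho_g(s,t)+\rho_g(t,s)=(\beta(t)-\beta(s))(t-s)\ge0.$$
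So $\beta$ is nondecreasing. The cells $(s,t,\gamma)$ and $(t,s,\gamma)$ show that both regrets are at least $-b/(\gamma-1)$. Hence $|\rho_g(s,t)|\le\gamma b/(\gamma-1)$.

Now take any $s<t$ in $I'$ and sum this bound over consecutive points of a fine partition of $[s,t]$. The total is at most $\gamma/(\gamma-1)$ times the mesh times $\beta(t)-\beta(s)$. Letting the mesh tend to zero gives $\alpha(t)-\alpha(s)=-\int_s^t\beta$. All the claims follow. $\blacksquare$

**Part 1, upper bound.** Scale the strongly proper loss $\ell\in\mathcal G$ so that $|\ell|\le1$, and let
$$J(f)=\min_{|u|\le1}\Big\{u+\Gamma\sum_a\big|\widetilde{\mathbb E}[(\ell(f,Y)-u)\mathbf 1\{A=a\}]\big|\Big\}.$$
Since $w\le\Gamma$, we have $J(f)\ge\mathbb E^*\ell(f,Y)$, with equality for fair $f$. Strong properness gives $\mathcal E(f)\le C_{\mathcal G}(J(f)-J(\eta^*))$.

Minimize the empirical version of $J$. Its deviation from $J$ is controlled by the functions $\Gamma\xi_A(\ell(f,Y)-u)$ with $\xi\in\{\pm1\}^k$, $u=\pm1$ and $f\in\mathcal H$. Now apply (A.1).

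**Part 1, lower bound.** Suppose $\mathcal G$ contains no strongly proper loss, and fix $N\ge1$. On the compact product space $[-1,1]^{I\times\{0,1\}}$, consider the following closed conditions on $g$:

- for each finite $F\subset I$, $g$ agrees on $F\times\{0,1\}$ with a member of $\mathcal G$;
- for each cell $e=(s,t,r)$, $D_e(g)\ge(s-t)^2/N$.

If $g$ met them all, Lemma A.2 and the cells with $r=1$ would show that $g$ is Borel and $\rho_g(s,t)\ge(s-t)^2/(2N)$. Then $g$ would be a strongly proper member of $\mathcal G$. By compactness, the conditions are therefore inconsistent for some finite set of cells and some finite $F$, which we enlarge to contain their endpoints.

The finite-dimensional minimax theorem gives a probability vector $\mu$ on these cells such that
$$\sum_e\mu_eD_e(g)\le B:=\frac1N\sum_e\mu_e(s_e-t_e)^2$$
for every $g\in\mathcal G$ with $|g|\le1$ on $F\times\{0,1\}$. By Hahn–Banach, there is a signed measure $\nu$ on $F\times\{0,1\}$ with norm at most $B$ and $\nu g=-\sum_e\mu_eD_e(g)$ on $\mathcal G$. Its total mass is zero because $D_e(1)=0$.

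By (A.3), Lemma A.1 applies with $\nu'=\nu$ and $W\ge NB/\Gamma$. It yields a class of two scores with $\liminf_n\sqrt n\,\mathfrak M_n(\mathcal H,2)\ge cN$. Since $N$ is arbitrary, the claim follows.

**Part 2, "if" direction.** Suppose $S=\eta_w$ and $T=\eta_{w'}$ are fair. For $g\in\mathcal G$, the means of $g(S,Y)$ and $g(T,Y)$ do not depend on the shift. Hence
$$\mathbb E^w\rho_g(S,T)+\mathbb E^{w'}\rho_g(T,S)=0.$$
Apply this to $g_1,\dots,g_p$ in order. If all earlier regrets vanish almost surely, both regrets of $g_j$ are almost surely nonnegative, so they vanish too. Since the sequence is separating, $S=T$ almost surely.

**Part 2, "only if" direction.** Suppose $\mathcal G$ identifies the target. By (A.3), the origin is not in the convex hull of the functionals $D_e\in\mathcal G^*$.

We construct partitions $\Pi_0,\Pi_1,\dots$ of $I$ into intervals, allowing singletons, with $\Pi_0=\{I\}$. Let $E_j$ be the set of cells whose endpoints lie in one block of $\Pi_j$, and let $V_j=\operatorname{span}\{D_e:e\in E_j\}$.

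If $E_{j-1}$ is nonempty, separation within $V_{j-1}$ gives $g_j\in\mathcal G$ that is nonzero as a functional on $V_{j-1}$ and satisfies $D_e(g_j)\ge0$ on $E_{j-1}$. Lemma A.2 applies on each block. Form $\Pi_j$ by splitting each block into the level sets of the corresponding monotone function $\beta$.

Both regrets of $g_j$ vanish for points that remain together. For points just separated, they are nonnegative with positive sum. In particular, $g_j$ vanishes on $V_j$, so $\dim V_j<\dim V_{j-1}$. The process therefore ends with $E_p$ empty. All blocks are then singletons, and $g_1,\dots,g_p$ is separating.

Finally, suppose the statistics are analytic. In a separating sequence, the first member whose regret is not identically zero has nonnegative regret everywhere. Its $\beta$ is nondecreasing, nonconstant and analytic, hence strictly increasing. By Lemma A.2, that member is strictly proper. Conversely, a strictly proper loss is a separating sequence of length one. $\blacksquare$

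### A.3 Proof of Theorem 4.2(1)

Write $S=\eta_w(X)$ and $T=\eta_{w'}(X)$. Calibration within groups implies calibration under every shift, so
$$\mathbb E^w[S\mid T]=T,\qquad \mathbb E^{w'}[T\mid S]=S.$$
The two measures have the same null sets. Suppose $S\ne T$ with positive probability, and let $s$ be the largest value for which $\{S=s,\ T\ne s\}$ has positive probability.

On $\{T\ge s,\ S\ne T\}$, we have $S\le s\le T$ almost surely, and hence $S<T$. Since $\mathbb E^w[(S-T)\mathbf 1\{T\ge s\}]=0$, this event is null. Thus $T<s$ almost surely on $\{S=s,\ T\ne s\}$. It follows that $\mathbb E^{w'}[(T-S)\mathbf 1\{S=s\}]<0$, a contradiction. $\blacksquare$

Part 2 is proved in Appendix B.

### A.4 Proofs of Proposition 4.3 and Theorem 4.4

**A six-point construction.** Choose levels $s^-<s<s^+$, $t^-<t<t^+$ and $u$, and a number $z>\max\{|u-s|,|u-t|\}$. Define an unnormalized target and a score $f$ as follows.

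| Point | Group | Target mass | Mean label | $f$ |
|---|---|---|---|---|
| $x_1$ | 1 | $(z+u-t)/(t-t^-)$ | $t^-$ | $t$ |
| $x_2$ | 0 | $(z-u+t)/(t^+-t)$ | $t^+$ | $t$ |
| $x_3$ | 0 | $(z+u-s)/(s-s^-)$ | $s^-$ | $s$ |
| $x_4$ | 1 | $(z-u+s)/(s^+-s)$ | $s^+$ | $s$ |
| $x_5$ | both | 1 in each | $u+z$ in group 1, $u-z$ in group 0 | $t$ |
| $x_6$ | both | 1 in each | $u-z$ in group 1, $u+z$ in group 0 | $s$ |

The training distribution multiplies the masses in group 1 by $\Gamma$.

The score $\eta^*$ equals the mean label on $x_1,\dots,x_4$. It equals $u$ on $x_5,x_6$, where the residuals $\pm z$ cancel within each group. The residuals of $f$ also cancel, in each group and at each of its two levels. So both scores are calibrated within groups.

Write $\sigma(\cdot,\cdot)$ for secant slopes of $\varphi$. Up to a positive normalization, $\widetilde{\mathbb E}[\varphi(f)-\varphi(\eta^*)]$ equals
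$$\begin{aligned}
G={}&\Gamma(z+u-t)\,\sigma(t^-,t)-(z-u+t)\,\sigma(t,t^+)\\
&+(z+u-s)\,\sigma(s^-,s)-\Gamma(z-u+s)\,\sigma(s,s^+)\\
&+(1+\Gamma)\big(\varphi(s)+\varphi(t)-2\varphi(u)\big).
\end{aligned}$$
If $G>0$, then $\eta^*$ does not solve (4.2).

**Proposition 4.3.** Take $u=z=1/2$, so the labels can be binary. Choose $t$ in the interior of $I$ with $1/2<t<\Gamma/(\Gamma+1)$, and put $s=1-t$. As $s^\pm\to s$ and $t^\pm\to t$,
$$G\to\big(\Gamma(1-t)-t\big)\big(\varphi'(t)-\varphi'(s)\big)+(1+\Gamma)\big(\varphi(s)+\varphi(t)-2\varphi(\tfrac12)\big)>0.\qquad\blacksquare$$

**Theorem 4.4(2).** Let $i,j$ attain $\Gamma_\ell$. Take $t=t_i$ and $s=t_j$ with their grid neighbors, and any $u\in\mathcal T$. As $z\to\infty$,
$$G/z\to\Gamma(\sigma_i-\sigma_{j+1})-(\sigma_{i+1}-\sigma_j)>0.\qquad\blacksquare$$

**Theorem 4.4(1).** For all $1\le i,j\le m-1$, we have
$$\Gamma\sigma_i-\sigma_{i+1}<\Gamma\sigma_{j+1}-\sigma_j .$$
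For $i>j+1$, this follows from $\Gamma<\Gamma_\ell$. For $i\le j+1$, it follows from $\Gamma(\sigma_i-\sigma_{j+1})\le\sigma_i-\sigma_{j+1}<\sigma_{i+1}-\sigma_j$.

Choose $b$ so that $(\Gamma-1)b$ lies strictly between all the left sides and all the right sides. Replace $\varphi(t)$ by $\varphi(t)-bt$, which changes the loss only by a function of the label. The new slopes satisfy $\Gamma\sigma_i<\sigma_{i+1}$ and $\sigma_i<\Gamma\sigma_{i+1}$, as well as $\sigma_i<\sigma_{i+1}$.

The intervals $\{v\sigma_i:1\le v\le\Gamma\}$ are therefore disjoint and increasing. Choose numbers $\psi(t_0),\dots,\psi(t_m)$ with $\psi(t_{i-1})<v\sigma_i<\psi(t_i)$ for all $i$ and all $v\in[1,\Gamma]$. Summing over gaps gives
$$v\big(\varphi(s)-\varphi(t)\big)>\psi(t)(s-t)\qquad(s,t\in\mathcal T,\ s\ne t).$$

Let $\bar w=\max w$, and let $f$ be feasible and not almost surely equal to $\eta^*$. Substitute $v=\bar w/w(A)$, $s=\eta^*(X)$ and $t=f(X)$, and take target expectations:
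$$\bar w\,\widetilde{\mathbb E}[\varphi(\eta^*)-\varphi(f)]>\mathbb E^*[\psi(f)(\eta^*-f)]=\mathbb E^*[\psi(f)(Y-f)]=0.\qquad\blacksquare$$

### A.5 Proof of Theorem 4.5

**Part 1.** The recursion (4.3) gives, for all $v\in[1,\Gamma]$,
$$\lambda_{i-1}+\Delta_i\le v\sigma_i\le\lambda_i-\Delta_i .$$
In particular, $\lambda_i-\lambda_{i-1}\ge2\Delta_i$. For $t=t_j<s=t_l$, it follows that
$$v\big(\varphi(s)-\varphi(t)\big)\ge\sum_{i=j+1}^l\big(\lambda_j+2(t_{i-1}-t)+\Delta_i\big)\Delta_i .$$
The sum telescopes. The upper bound on $v\sigma_i$ handles $s<t$ in the same way. Hence
$$v\big(\varphi(s)-\varphi(t)\big)\ge\lambda(t)(s-t)+(s-t)^2\qquad(s,t\in\mathcal T,\ 1\le v\le\Gamma).\tag{A.4}$$

Let $c_a(f)=\widetilde{\mathbb E}[\lambda(f)(Y-f)\mathbf 1\{A=a\}]$, and note that $\bar w=\max w\le\Gamma$. Substituting $v=\bar w/w(A)$, $s=\eta^*(X)$ and $t=f(X)$ in (A.4) and taking target expectations gives
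$$\bar w\,\widetilde{\mathbb E}[\varphi(\eta^*)-\varphi(f)]\ge\sum_aw(a)c_a(f)+\mathcal E(f)\ge\mathcal E(f)-\bar w\sum_a|c_a(f)|.$$
The population version $J$ of (4.4) satisfies $J(f)\ge-\widetilde{\mathbb E}\varphi(f)+\sum_a|c_a(f)|$ and $J(\eta^*)=-\widetilde{\mathbb E}\varphi(\eta^*)$. So every $\mathcal T$-valued score, calibrated or not, satisfies
$$\mathcal E(f)\le\Gamma\big(J(f)-J(\eta^*)\big).\tag{A.5}$$

Solving the recursion gives
$$\lambda_m=(\Gamma+1)\sum_{i>i_0}\Gamma^{m-i}\Delta_i,\qquad -\lambda_0=(\Gamma+1)\sum_{i\le i_0}\Gamma^{i-1}\Delta_i .$$
Thus $|\lambda|$ and $|\varphi|$ are at most $\Lambda=(\Gamma+1)\kappa$. Now $J(f)$ is the maximum over $\xi\in\{\pm1\}^k$ of the mean of $\ell_\Gamma(f,Y)+2\xi_A\lambda(f)(Y-f)$, a function bounded by $4\Lambda$. By (A.5), $\mathcal E(\hat f)\le2\Gamma\max_f|\widehat J(f)-J(f)|$. Applying (A.1) to these $2^k|\mathcal H|$ functions proves part 1.

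**Part 2.** We use a chain construction. Given positive numbers $F_j$ attached to the levels, create one feature value $x_i$ for each gap. Let $\mathrm{ev}(i)$ and $\mathrm{od}(i)$ be the even and odd members of $\{i-1,i\}$, and set
$$\begin{aligned}
Q(x_i)&=F_{\mathrm{od}(i)}/\Delta_i, & S(x_i)&=t_{\mathrm{ev}(i)},\\
Q'(x_i)&=F_{\mathrm{ev}(i)}/\Delta_i, & T(x_i)&=t_{\mathrm{od}(i)}.
\end{aligned}\tag{A.6}$$
Labels are $\mathrm{Ber}(S)$ under $Q$ and $\mathrm{Ber}(T)$ under $Q'$.

At an interior even level $t_j$, the score $S$ takes that value on $x_j$ and $x_{j+1}$. Under $Q'$, these points contribute $-F_j$ and $+F_j$ to the integral of $Y-S$. The same cancellation holds for $T$ under $Q$ at interior odd levels. So the only calibration errors are $+F_0$ at $t_0$ and $-F_m$ at $t_m$.

The measures form a $\Gamma$-pair provided
$$|\log(F_i/F_{i-1})|+\Delta_i/\tau\le\log\Gamma\quad\text{for all }i.\tag{A.7}$$
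Put $b_i=\log\Gamma-\Delta_i/\tau\ge0$ and choose
$$\log F_j=\min\Big\{\sum_{i\le j}b_i,\ \sum_{i>j}b_i\Big\}.$$
Then (A.7) holds, $F_0=F_m=1$, and
$$e^{-1/\tau}\,\Gamma^{\min\{j,m-j\}}\le F_j\le\Gamma^{\min\{j,m-j\}}.$$
For $j\in\{i-1,i\}$, the exponent $\min\{j,m-j\}$ is $h_i$ or $h_i+1$. Therefore
$$W=\sum_i\min\{F_{i-1},F_i\}\Delta_i\ge e^{-1/\tau}\kappa,\qquad |Q|+|Q'|\le2\Gamma\kappa'.$$

Let $\omega_t=\delta_{(t,1)}-\delta_{(t,0)}$, which maps the statistic $\psi(t)(y-t)$ to $\psi(t)$. The two endpoint errors are cancelled by
$$\nu=-\omega_{t_0}+\mathbf 1\{m\text{ even}\}\,\omega_{t_m},\qquad \nu'=\mathbf 1\{m\text{ odd}\}\,\omega_{t_m}.$$
Apply Lemma A.1 with $B=4$ and $M=4\Gamma\kappa'$. The class it constructs is $\mathcal T$-valued, which proves part 2.

**Part 3.** The upper bound follows from part 1, $\kappa\le\Gamma^{m/2}$ and $\mathcal E\le1$.

For the lower bound, let $h=\max_ih_i=\lfloor(m-1)/2\rfloor$ and take $\Delta_i=\delta\,\Gamma^{(h_i-h)/2}$. Each value of $h_i$ occurs at most twice, so $\sum_i\Gamma^{(h_i-h)/2}\le2/(1-\Gamma^{-1/2})$. For small $\delta=\delta(\Gamma,\tau)$, the grid therefore fits in $I$ and satisfies the hypothesis of part 2. It has $\kappa\ge\delta\Gamma^h$ and $\kappa'\le C\Gamma^h$, and part 2 gives the claim. $\blacksquare$

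### A.6 Proof of Corollary 4.6

For the lower bound, use the last construction with $d=1$ and $m=2L-4$. The score $S$ takes the $L-1$ even levels. The score $T$ takes the $L-2$ odd levels and the two endpoint levels added in Lemma A.1. The resulting bound is $c\min\{1,\Gamma^L/\sqrt n\}$.

For the upper bound, let $J_{fg}$ be the population objective built on the union of the ranges of $f$ and $g$, taken to be zero if that union is a single point. This grid has at most $2L$ levels, so $\kappa\le\Gamma^L$. Choose
$$\hat f\in\arg\min_{f\in\mathcal H}\ \max_{g\in\mathcal H}\big[\widehat J_{fg}(f)-\widehat J_{fg}(g)\big].$$
Let $\zeta$ be the largest deviation of any of these empirical objectives from its population value. By (A.5), the criterion at $\eta^*$ is at most $2\zeta$. Hence $J_{\hat f\eta^*}(\hat f)-J_{\hat f\eta^*}(\eta^*)\le4\zeta$, and (A.5) gives $\mathcal E(\hat f)\le4\Gamma\zeta$. Finally, apply (A.1) to at most $2^{k+1}|\mathcal H|^2$ functions. $\blacksquare$

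## B Scores with infinitely many values

**Proof of Theorem 4.2(2).** Index the chain (A.6) by all integers, with
$$F_j=\Gamma^{-|j|/2},\qquad \Delta_i=\delta\,\Gamma^{-|i|/4}.$$
Choose $\delta\le(\tau\log\Gamma)/2$ small enough that the levels fit in $I$. Then (A.7) holds. The masses at $x_i$ are $O(\Gamma^{-|i|/4})$, so both measures are finite.

Every level is now interior, so $S$ and $T$ are each calibrated under both measures. Under the training distribution (A.2), they are calibrated within groups and are the Bayes scores of two shifts of size $\Gamma$. They differ at every feature value. $\blacksquare$

The obstruction disappears when target features are observed, even without labels or group memberships.

**Proposition B.1.** Let $\mathcal H$ be a finite class of arbitrary scores, and suppose $\eta^*\in\mathcal H$ is calibrated within groups. Given $n'$ additional independent draws of $X$ from $P^*$, there is an estimator with
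$$\mathbb E\,\mathcal E(\hat f)\le C\left(\sqrt{\frac{k+\log|\mathcal H|}{n}}+\sqrt{\frac{\log(2|\mathcal H|)}{n'}}\right).$$

*Proof.* Let
$$J(f)=-\mathbb E^*f^2+2\Gamma\sum_a\big|\widetilde{\mathbb E}[f(Y-f)\mathbf 1\{A=a\}]\big|.$$
The penalty vanishes at $\eta^*$. Expanding the square and using $w\le\Gamma$ gives
$$\mathcal E(f)=\mathbb E^*(\eta^*)^2-\mathbb E^*f^2-2\,\mathbb E^*[f(Y-f)]\le J(f)-J(\eta^*).$$
Estimate the first term of $J$ from the target features and the second from the training sample, and minimize over $\mathcal H$. Applying (A.1) to each sample proves the bound. $\blacksquare$
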